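# The Memory Cost of Answering Topic-Weighted k-Representative Queries after One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

A social platform receives its posts before it learns what its users will ask. The $k$-SIR query of Wang, Li and Tan selects $k$ posts that maximize a weighted sum of $z$ topic scores, with the weights supplied at query time. Their algorithms retain every active post. We determine which approximation ratios survive with less memory, for the semantic (word coverage) score, in two regimes.

First, let the stream be insertion-only and let each query involve at most $d$ topics, where $d$ is constant. Fix $\alpha<1/2$ such that $d\alpha/(1-\alpha)$ is not an integer, and put $j=\lceil d\alpha/(1-\alpha)\rceil$. Ratio $\alpha$ is achievable in one pass by storing $O(kz^j\log^j k)$ posts. For all large $k$ and $z$, it requires $\Omega(kz^j)$ bits.

Second, let queries be unrestricted and let each post have at most $s$ topics, where $s$ is constant. Then $O(kz\log k)$ posts suffice for ratio $\frac1{s+1}-\varepsilon$. Ratio $\frac1{s+1}+\varepsilon$ requires $n^{1-o(1)}$ bits on streams of $n$ posts, even when $z$, $k$ and the post length are polylogarithmic in $n$. When scores have a bounded range, the same threshold holds for sliding windows with strongly sublinear memory. The lower bounds are unconditional and apply to randomized algorithms.

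## 1 Introduction

Social streams are too large to read, so users rely on queries that return a few representative posts. Wang, Li and Tan [1] formalized this task as the $k$-SIR query. A topic model assigns a monotone submodular score $f_i$ to each of $z$ topics. A user supplies a vector $\mathbf x$ of interests and asks for $k$ elements maximizing $\sum_i x_if_i(S)$. Their algorithms MTTS and MTTD achieve ratios $\frac12-\varepsilon$ and $1-\frac1e-\varepsilon$.

Both algorithms search ranked lists that hold the entire active window. If $\mathbf x$ were known in advance, $O(k\log k)$ stored elements would give ratio $\frac12-\varepsilon$ on an insertion-only stream [2], and $\frac12$ is the limit for small memory [3]. We ask how much more memory is needed when $\mathbf x$ arrives last.

Two kinds of sparsity in [1] might help. A query has only $d$ nonzero entries, and a typical element concerns only one or two topics. These two properties have different consequences.

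**Sparse queries give a staircase.** About $kz^j$ stored elements give ratio $j/(j+d)-\varepsilon$. For $j<d$, exceeding $j/(j+d)$ by a constant needs $\Omega(kz^{j+1})$ bits. The table shows the case $d=3$, for the semantic score on insertion-only streams.

| Target ratio $\alpha$ | Elements that suffice | Bits required |
|---|---|---|
| $0<\alpha<1/4$ | $O(kz\log k)$ | $\Omega(kz)$ |
| $1/4<\alpha<2/5$ | $O(kz^2\log^2k)$ | $\Omega(kz^2)$ |
| $2/5<\alpha<1/2$ | $O(kz^3\log^3k)$ | $\Omega(kz^3)$ |

**Sparse elements give a single threshold.** If elements have at most $s$ topics and queries are unrestricted, separate summaries for the individual topics achieve $\frac1{s+1}-\varepsilon$. No memory bound polynomial in $z$, $k$ and the document length allows a constant improvement. With two topics per element, therefore, every constant ratio above $1/3$ needs almost linear memory in the worst case. This includes the guarantees of both MTTS and MTTD.

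There are two main difficulties. The algorithm must combine solutions built for overlapping groups of topics, and these solutions may cover the same words. We handle this with fractional candidates, which can be averaged without loss. The second lower bound must defeat an algorithm that can afford a separate summary for every combination of $s$ topics. We construct streams in which these summaries overlap almost completely once the query is revealed.

The contributions are the following.

- We give a deterministic one-pass algorithm for the semantic score with ratio $1/(1+\min\{s,d/j\})-\varepsilon$, and extend the case $j=1$ to sliding windows. (Section 4)
- We prove that its memory exponent is optimal for queries on a constant number of topics, except possibly at the boundary ratios $j/(j+d)$. (Section 5.2)
- We prove that $1/(s+1)$ cannot be exceeded by a constant with strongly sublinear memory when queries are unrestricted. (Section 5.3)

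## 2 Related Work

**Streaming Submodular Maximization.** SieveStreaming [2] obtains ratio $\frac12-\varepsilon$ for a known objective by maintaining candidates at several thresholds. McGregor and Vu [4] prove upper and lower bounds for coverage functions. Feldman, Norouzi-Fard, Svensson and Zenklusen [3] show that ratio $\frac12+\varepsilon$ needs memory $\Omega(\varepsilon n/k^3)$. Theirs is the closest earlier lower bound, and it does not constrain ratios below $\frac12$.

Our Lemma 3 is modeled on their construction, which hides one useful element in each round and builds on the chained index problem [5]. We need a version with short explicit documents and a bound for every output size. Our window algorithm uses the backward-and-forward technique of Epasto et al. [6].

**Summaries for Unknown Queries.** Two-stage summarization [7] preserves the average optimum of a given collection of functions. Soma and Yoshida [8] compute, offline, families of solutions that serve all nonnegative combinations of several objectives. Running SieveStreaming on a net of combinations gives ratio $\frac12-\varepsilon$ with about $z^d$ candidates, which is the top step of our staircase. Antonellis, Das Sarma and Dughmi [9] study compact oracles for covering a subset chosen at query time. Cormode, Dickens and Woodruff [10] study frequency estimation on columns chosen after the stream. To our knowledge, neither of our tradeoffs appears in this literature.

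**Techniques.** Fractional threshold algorithms appear in Alaluf et al. [11]. We use the concavity of Poisson rounding for coverage, which was exploited by Dughmi, Roughgarden and Yan [12]. The polynomial designs in Section 5.2 are those of Nisan and Wigderson [13]. Making independently chosen solutions overlap is also the idea behind lower bounds for composable coresets [14]. In our setting the algorithm sees all parts of the input, so the query has to create the overlap.

## 3 Problem Formulation

### 3.1 Data Model

We use the model of [1], with one element per time step. An element $e$ has a timestamp, a document, and a topic distribution $(p_i(e))_{i\le z}$. Topic $i$ gives probability $p_i(v)$ to word $v$. If $v$ occurs $\gamma(v,e)$ times in $e$, its weight is

$$\sigma_i(v,e)=-\gamma(v,e)\,p_i(v)p_i(e)\log\big(p_i(v)p_i(e)\big),$$

with $0\log0=0$. The semantic score on topic $i$ is

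$$f_i(S)=\sum_v\max_{e\in S}\sigma_i(v,e),\qquad f_i(\varnothing)=0.$$

The topics of $e$ are those with $p_i(e)>0$. We write $s$ for an upper bound on their number and $l$ for the maximum document length.

The full score in [1] mixes the semantic score, with weight $\lambda$, and an influence score that changes as references arrive. Our algorithms cover the case $\lambda=1$. Our hard streams have no references, so the lower bounds apply to the full score for every $\lambda>0$.

### 3.2 Query Definition

For $\mathbf w\ge0$, put $f_{\mathbf w}=\sum_iw_if_i$. A query is a probability vector $\mathbf x$ with at most $d$ nonzero entries. Its optimum is $\mathrm{OPT}=\max_{|S|\le k}f_{\mathbf x}(S)$, where $k\ge2$. In an insertion-only stream, $S$ may contain any element seen so far. With a window of length $T$, it may contain only the last $T$ elements.

**Definition 1 (One-pass summary).** A one-pass summary knows $k$ and the topic model, and reads the stream once. It then receives $\mathbf x$ and returns the timestamps of a set $S$ of at most $k$ eligible elements. It has *ratio* $\alpha$ if $\mathbb E f_{\mathbf x}(S)\ge\alpha\,\mathrm{OPT}$ for every fixed stream and query.

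For lower bounds, we count only the bits retained between arrivals. Computation, random bits and the clock are free. For upper bounds, we count stored elements, each accompanied by $O(1)$ numbers, and assume exact real arithmetic.

### 3.3 Properties and Challenges

A *fractional candidate* is a finitely supported nonnegative vector $y$ indexed by elements. Its size is $|y|=\sum_ey_e$. Define

$$F_i(y)=\sum_v\int_0^\infty\Big(1-\exp\Big(-\!\!\sum_{e:\,\sigma_i(v,e)>h}\!\!y_e\Big)\Big)\,dh,\qquad F_{\mathbf w}=\sum_iw_iF_i .$$

This function can be evaluated from the elements in the support of $y$. We write $\partial_e$ for the derivative with respect to $y_e$.

**Lemma 1.** For every $\mathbf w\ge0$:

1. $F_{\mathbf w}$ is nondecreasing and concave, and $F_{\mathbf w}(0)=0$.
2. $\partial_eF_{\mathbf w}(y)$ is nonincreasing in $y$ and is at most $f_{\mathbf w}(\{e\})$. Adding $\varepsilon$ to $y_e$ increases $F_{\mathbf w}$ by $(1-\exp(-\varepsilon))\,\partial_eF_{\mathbf w}(y)$.
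3. $f_{\mathbf w}(S)\le F_{\mathbf w}(y)+\sum_{e\in S}\partial_eF_{\mathbf w}(y)$ for all $S$ and $y$.
4. If $|y|\le k$, one can find in polynomial time a set $S$ of at most $k$ elements from the support of $y$ with $f_{\mathbf w}(S)\ge F_{\mathbf w}(y)$.

See Appendix A.1 for the proof.

Memory of order $kz^j$ lets us prepare candidates for all groups of $j$ topics. When $j$ does not divide $d$, a query cannot be split into disjoint groups of that size. Concavity lets us use overlapping groups instead.

## 4 Query Processing

Fix an integer $j$ with $1\le j\le d\le z$, and a small $\varepsilon$ such that $1/\varepsilon$ is an integer. Put

$$\kappa=\min\{s,d/j\},\qquad K=(1+\kappa)k,\qquad \Lambda=\{0\}\cup\{(1+\varepsilon)^h:h\in\mathbb Z\}.$$

### 4.1 Candidate Maintenance

Let $\mu_i$ be the largest singleton score seen on topic $i$, rounded down to a power of two. It is zero until a positive score appears.

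A *grid vector* is a vector $\mathbf w\in\Lambda^z$ with at most $j$ nonzero entries. It is *live* if each nonzero entry satisfies $\varepsilon\le w_i\mu_i\le K$. Let $\operatorname{tr}_\mu(\mathbf w)$ be the vector obtained by zeroing the entries with $w_i\mu_i<\varepsilon$. Algorithm 1 keeps one candidate $y_{\mathbf w}$ for each live vector.

> **Algorithm 1: Candidate Maintenance**
>
> Start with $\mu=0$ and $y_{\mathbf 0}=0$. For each arriving element $e$:
>
> 1. Save $\mu$ as $\mu'$, and update $\mu$ with the singleton scores of $e$.
> 2. For each $\mathbf w$ that is now live, let $y_{\mathbf w}$ be a copy of the previous candidate of $\operatorname{tr}_{\mu'}(\mathbf w)$. Discard all other candidates.
> 3. For each live $\mathbf w$: while $|y_{\mathbf w}|<jk$ and $\partial_eF_{\mathbf w}(y_{\mathbf w})\ge1$, add $\varepsilon$ to coordinate $e$ of $y_{\mathbf w}$.

Step 2 is well defined because $\mu'\le\mu$, so $\operatorname{tr}_{\mu'}(\mathbf w)$ was live before the arrival.

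**Lemma 2.** At any time, let $\mathbf w$ be a grid vector with $w_i\mu_i\le K$ for all $i$, and let $y$ be the candidate of $\operatorname{tr}_\mu(\mathbf w)$. Then $F_{\mathbf w}(y)\ge(1-\varepsilon)|y|$. If $|y|<jk$, then also $\partial_eF_{\mathbf w}(y)\le1+2j\varepsilon$ for every element $e$ seen so far.

See Appendix A.2 for the proof.

### 4.2 The Averaging Algorithm

At query time, we cover each query topic by exactly $j$ groups and average the candidates of those groups.

> **Algorithm 2: Averaging**
>
> 1. Arrange $d$ topics, including the support of $\mathbf x$, on a cycle. Let $G_1,\dots,G_d$ be its intervals of length $j$.
> 2. Put $\mu^*=\max_ix_i\mu_i$. If $\mu^*=0$, return $\varnothing$.
> 3. For each $\tau=(1+\varepsilon)^h\mu^*/K$ with $h=0,\dots,\lceil\log_{1+\varepsilon}(2dk)\rceil$:
>    - Round $\mathbf x/\tau$ down to $\mathbf w\in\Lambda^z$. Let $\mathbf w^g$ be its restriction to $G_g$, and let $y^g$ be the candidate of $\operatorname{tr}_\mu(\mathbf w^g)$.
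>    - Form $\bar y=\frac1j\sum_gy^g$, and scale it down to size $k$ if it is larger.
>    - Round the result to a set $S_\tau$ by Lemma 1(4), using the weights $\mathbf x$.
> 4. Return the best $S_\tau$.

**Example 1.** For $d=3$ and $j=2$, the groups are $\{1,2\}$, $\{2,3\}$ and $\{3,1\}$. The algorithm takes half of each candidate. By concavity, topic 1 gets at least the average of its values in the first and third candidates, however much these overlap. The resulting ratio approaches $2/5$. The same analysis with the disjoint groups $\{1,2\}$ and $\{3\}$ gives only $1/3$.

**Theorem 1.** For the semantic score on insertion-only streams, Algorithms 1 and 2 form a deterministic one-pass summary with ratio

$$\frac1{1+\min\{s,d/j\}}-2(j+1)\varepsilon .$$

For constant $j$, $\kappa$ and $\varepsilon$, it stores $O(kz^j\log^jk)$ elements.

See Appendix A.3 for the proof.

**Complexity Analysis.** Each coordinate has $O(\varepsilon^{-1}\log(K/\varepsilon))$ live nonzero values. There are therefore $O(z^j\log^jk)$ live vectors. Each candidate has at most $jk/\varepsilon$ elements in its support. Updates and queries take time polynomial in $z$, $k$ and $l$.

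### 4.3 Sliding Windows

**Theorem 2.** Fix $s$ and $\varepsilon>0$. Suppose that elements have at most $s$ topics, and that the positive singleton scores on each topic differ by a factor of at most $\Phi\ge2$. For the semantic score and windows of length $T$, a deterministic one-pass summary answers all queries with ratio $\frac1{s+1}-\varepsilon$ while storing $\sqrt T\cdot\operatorname{poly}(z,k,\log\Phi)$ elements.

See Appendix A.4 for the proof.

## 5 Lower Bounds

### 5.1 Setup

**Scores.** In the hard instances, the topics have disjoint vocabularies of equal size, and each topic is uniform on its vocabulary. All nonempty elements have the same number of topics and are uniform on them. Each contains equally many distinct words from each of its topics, and no other words. Hence all nonzero weights $\sigma_i(v,e)$ are equal.

A query is uniform on a set of *active* topics. Up to a fixed positive factor, $f_{\mathbf x}(S)$ is then the number of words of active topics that $S$ covers. We use this count as the score.

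**Rounds.** The stream has a constant number $R$ of rounds. Each round offers $N$ alternatives, one of which is secretly chosen. The next lemma makes the chosen alternatives disjoint, while the others overlap.

**Lemma 3.** For every $\eta\in(0,1)$ there is an integer $R\ge2$ with the following property. For every $N\ge2$ there are an integer $L=O_\eta(\log N)$, a finite set $U$, and $L$-element sets $A(u_1,\dots,u_t)\subseteq U$, one for each sequence in $[N]^t$ with $1\le t\le R$.

Given $u\in[N]^R$, call the sets $A(u_1,\dots,u_t)$ *winners*. Call the sets $A(u_1,\dots,u_{t-1},u')$ with $u'\ne u_t$ *decoys*. Then, for every $u$:

1. The $R$ winners are pairwise disjoint.
2. All winners and decoys together cover at most $2RL$ points.
3. For every $\theta\in[0,\frac12]$, any $D$ decoys, with repetitions allowed, cover at most $L\big(\theta^2R+(1-\theta)^2D+\eta(R+D)\big)$ points.

See Appendix A.5 for the proof. The sets offered in round $t$ do not depend on $u_t$.

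**Tags.** The elements of each round are listed in a fixed order of their names. Each gets its own block of $B=\lceil\exp(1/\eta)\rceil$ consecutive time steps. Its offset in the block, called its *tag*, is uniform and independent of everything else. The other steps hold empty documents on a single topic. To return a useful element, the algorithm must name its tag.

**Lemma 4.** Let $X^1,\dots,X^N$ be arrays whose entries are all independent and uniform in $[B]$. Let $\Sigma$ be a function of the arrays with at most $2^M$ values. Let $u$ be uniform in $[N]$ and independent of the arrays. Suppose that a set $\mathcal G$ of guesses is computed from $(\Sigma,u)$, each naming an entry of $X^u$ and a value for it. Then the number $Y$ of correct guesses satisfies

$$\mathbb EY\le\frac{M/N+\mathbb E|\mathcal G|}{\ln B}.$$

See Appendix A.6 for the proof.

### 5.2 Queries on Few Topics

We use $\Omega(z^j)$ sets of $d$ topics, any two of which share at most $j-1$ topics. A small summary remembers few elements on the queried set, and few winners. It is left with decoys that each serve at most $j-1$ of the $d$ active topics.

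**Theorem 3.** Fix integers $1\le j\le d$ and $\varepsilon\in(0,\frac12)$. For all $z\ge2d^2$ and all $k\ge k_0(\varepsilon)$, every randomized one-pass summary with ratio

$$\frac{j-1}{j-1+d}+\varepsilon$$

for queries on $d$ topics needs more than $k(z/2d)^j$ bits. This holds even if elements have at most $d$ topics and $O(\log z)$ words.

See Appendix A.7 for the proof. Together, Theorems 1 and 3 give the staircase.

**Corollary 1.** Fix $d$ and $\alpha\in(0,\frac12)$ such that $d\alpha/(1-\alpha)$ is not an integer. Let $j=\lceil d\alpha/(1-\alpha)\rceil$. For the semantic score, insertion-only streams and queries on at most $d$ topics, ratio $\alpha$ is achievable with $O(kz^j\log^jk)$ stored elements. For all sufficiently large $k$ and $z$, it requires $\Omega(kz^j)$ bits.

Indeed, the definition of $j$ gives $\frac{j-1}{j-1+d}<\alpha<\frac j{j+d}$. The hard elements have descriptions of $\operatorname{polylog}(kz)$ bits, so counting elements instead of bits does not affect the exponents.

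### 5.3 Elements on Few Topics

With only $s$ topics per element, the algorithm can afford to store elements for every possible set of topics. We must therefore make stored elements with two or more active topics nearly useless. The following lemma sends almost all of their words into a small region determined by the query.

**Lemma 5.** For every $\zeta\in(0,\frac12)$ there is an integer $r\ge2$ with the following property. Let $Q\ge h\ge2$, where $Q$ is a power of two, and put $m=(2h)^r$. There exist:

- a set $\mathcal C$ of at least $Q^{h/2}$ codewords, a set $P$ of $m$ positions, a set $\Omega$ of $m$ slots, and a set $\Gamma$ of $mQ^r$ seeds;
- a symbol $a[\xi]\in\mathbb F_Q^r$ for each $a\in\mathcal C$ and $\xi\in P$;
- a bijection $\pi_{a,\rho}:P\to\Omega$ and a set $H_{a,\rho}\subseteq\Omega$ of size at most $\zeta m$, for each $a\in\mathcal C$ and $\rho\in\Gamma$.

Whenever $a\ne b$ and $a[\xi]=b[\xi]$, a uniform seed satisfies

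$$\Pr_\rho\big[\pi_{a,\rho}(\xi)\in H_{b,\rho}\big]\ge1-\zeta .$$

See Appendix A.8 for the proof.

**Theorem 4.** Fix $s\ge1$ and $\varepsilon\in(0,\frac12)$. Consider randomized one-pass summaries with ratio $\frac1{s+1}+\varepsilon$ on streams whose elements have at most $s$ topics.

1. For every constant $J$ there are constants $d$ and $k$ such that, for infinitely many $z$, more than $z^J$ bits are needed. This holds for queries on $d$ topics and documents of length at most $z$.
2. If queries are unrestricted, then for infinitely many $n$, streams of length $n$ require $n^{1-o(1)}$ bits. This holds with $z,k,l\le(\log n)^{O(1)}$.

In both cases, all positive singleton scores $f_i(\{e\})$ are equal.

See Appendix A.9 for the proof. A window of length $T=n$ contains the whole hard stream, so Theorems 2 and 4 have the following consequence.

**Corollary 2.** Fix $s$ and $\delta\in(0,\frac12]$. Consider the semantic score, unrestricted queries, elements on at most $s$ topics, and scores of range $\Phi$ as in Theorem 2. The supremum of the constant ratios achievable on windows of length $T$ with memory $T^{1-\delta}\operatorname{poly}(z,k,l,\log\Phi)$ is exactly $1/(s+1)$.

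## 6 Conclusion

For the semantic score of $k$-SIR queries, we determined the cost of revealing the topic weights after the stream in two regimes. For queries on a constant number $d$ of topics, the exponent of $z$ in the memory is $\lceil d\alpha/(1-\alpha)\rceil$ for all non-boundary ratios $\alpha<\frac12$. For unrestricted queries and elements on a constant number $s$ of topics, the memory jumps from $O(kz\log k)$ elements to almost linear at ratio $1/(s+1)$.

These are worst-case results, and the constants in the hard instances are large. We have not determined the memory at the boundary ratios, or the exact tradeoff for each fixed pair $s<d$. Our algorithms do not handle influence scores that change after arrival. Finally, averaging uses the coverage structure, and we do not know whether all monotone submodular functions admit the same staircase.

## A Proofs of Lemmas and Theorems

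### A.1 Proof of Lemma 1

For a triple $c=(i,v,h)$, let $N_c=\{e:\sigma_i(v,e)>h\}$ and $y(c)=\sum_{e\in N_c}y_e$. Give the triples the measure $w_i\,dh$. Then

$$f_{\mathbf w}(S)=\int\mathbf 1[S\cap N_c\ne\varnothing],\qquad F_{\mathbf w}(y)=\int\big(1-\exp(-y(c))\big),$$

$$\partial_eF_{\mathbf w}(y)=\int\mathbf 1[e\in N_c]\exp(-y(c)).$$

Parts 1–3 hold for each integrand.

For part 4, make $k$ independent draws. Each selects $e$ with probability $y_e/k$, and selects nothing with the remaining probability. A triple stays uncovered with probability $(1-y(c)/k)^k\le\exp(-y(c))$, so the expected score is at least $F_{\mathbf w}(y)$. The integrands are step functions of $h$. Conditional expectations can therefore be computed in polynomial time, and we fix the draws one at a time without decreasing the expectation. ∎

### A.2 Proof of Lemma 2

Since $\mu$ never decreases, $\mathbf w$ satisfied $w_i\mu_i\le K$ at all earlier times. Its truncation was thus always live. Moreover,

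$$\operatorname{tr}_{\mu'}(\operatorname{tr}_\mu(\mathbf w))=\operatorname{tr}_{\mu'}(\mathbf w)\qquad\text{for }\mu'\le\mu .$$

Hence Step 2 carries the candidate of the current truncation $\tilde{\mathbf w}$ forward unchanged, and only Step 3 alters it.

An increment is made only when $\partial_eF_{\mathbf w}\ge\partial_eF_{\tilde{\mathbf w}}\ge1$. It raises $F_{\mathbf w}$ by at least $1-\exp(-\varepsilon)\ge\varepsilon(1-\varepsilon)$. This proves the first claim.

If $|y|<jk$, the loop for each earlier element $e$ ended with $\partial_eF_{\tilde{\mathbf w}}<1$. At that time, each of the at most $j$ zeroed entries contributed at most $w_if_i(\{e\})\le2w_i\mu_i<2\varepsilon$ to $\partial_eF_{\mathbf w}$. Later increments can only decrease this derivative. ∎

### A.3 Proof of Theorem 1

The memory bound was shown in Section 4.2. If $\mu^*=0$, then $\mathrm{OPT}=0$. Otherwise let $S^*$ be optimal. We have $\mu^*\le\mathrm{OPT}\le2dk\mu^*$, so Algorithm 2 tries a value $\tau$ with

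$$\mathrm{OPT}\le\tau K\le(1+\varepsilon)\mathrm{OPT}.$$

For this value, $f_{\mathbf w}(S^*)\ge K/(1+\varepsilon)^2\ge(1-2\varepsilon)K$. Every tried value satisfies $w_i\mu_i\le\mu^*/\tau\le K$, so Lemma 2 applies to all the vectors $\mathbf w^g$.

Let $\bar y$ be the average before scaling, and put $V=\frac1j\sum_gF_{\mathbf w^g}(y^g)$. Every query topic lies in exactly $j$ groups. Monotonicity, concavity and Lemma 2 give

$$F_{\mathbf w}(\bar y)\ge\sum_iw_iF_i\Big(\frac1j\sum_{g:\,i\in G_g}y^g\Big)\ge V\ge(1-\varepsilon)|\bar y|.$$

**Case 1 ($|\bar y|\ge k$).** By concavity and $F_{\mathbf w}(0)=0$, the scaled vector has value at least $(1-\varepsilon)k$.

**Case 2 ($|\bar y|<k$).** Every $y^g$ has size less than $jk$. The topics of an element meet at most $\min\{sj,d\}=j\kappa$ groups, and its derivative is zero for the other groups. Lemmas 1(3) and 2 give

$$f_{\mathbf w}(S^*)=\frac1j\sum_gf_{\mathbf w^g}(S^*)\le V+\kappa k(1+2j\varepsilon).$$

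Therefore $V\ge k\big(1-2\varepsilon(1+\kappa+j\kappa)\big)$.

In both cases, the vector that is rounded has $F_{\mathbf w}$-value at least this last bound. Since $\mathbf x\ge\tau\mathbf w$ and $\tau k\ge\mathrm{OPT}/(1+\kappa)$,

$$f_{\mathbf x}(S_\tau)\ge\frac{1-2\varepsilon(1+\kappa+j\kappa)}{1+\kappa}\,\mathrm{OPT}\ge\Big(\frac1{1+\kappa}-2(j+1)\varepsilon\Big)\mathrm{OPT}.\qquad∎$$

### A.4 Proof of Theorem 2

Use Algorithm 1 with $j=1$, $d=z$ and accuracy parameter at most $\varepsilon/4$. Its *state* consists of $\mu$ and the candidates.

During any run, $\mu$ changes at most $z(\log_2\Phi+2)$ times. Between changes there are $O(z\log k)$ candidates, each incremented $O(k)$ times. A run therefore passes through only $\operatorname{poly}(z,k,\log\Phi)$ states.

Divide the stream into blocks of $\lceil\sqrt T\rceil$ elements, and buffer the current block. When a block is complete, run Algorithm 1 on it in reverse order, starting from the empty state. Each suffix of the block corresponds to a state of this run. Save one copy of each distinct state, together with the interval of starting times it represents. Feed every later element to all saved copies. Discard the copies when their block has expired.

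If the window begins in a completed block, the copy for its starting time has processed exactly the elements of the window. Theorem 1 holds for every arrival order, so Algorithm 2 applies to that copy. If the window begins in the current block, run both algorithms on the relevant part of the buffer. Only $O(\sqrt T)$ blocks meet the window, which gives the memory bound. ∎

### A.5 Proof of Lemma 3

Put $\nu=\lceil2/\eta\rceil$ and $R=\nu^2$. Consider $\nu$ stacks of cards and a function $\phi:[R]\times[N]\to[\nu]$. In round $t$, alternative $u'$ points to the top card of stack $\phi(t,u')$. At the end of the round, the card to which $u_t$ points is removed. Formally, the card of $(u_1,\dots,u_t)$ is

$$\operatorname{card}_\phi(u_1,\dots,u_t)=\Big(\phi(t,u_t),\ \big|\{t'<t:\phi(t',u_{t'})=\phi(t,u_t)\}\big|\Big).$$

For a fixed $u$, the winners have distinct cards, and at most $R+\nu\le2R$ cards are ever on top.

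**A random function.** Fix $u$ and $D$ distinct decoy sequences, and choose $\phi$ uniformly. Process the rounds in order. In each round, first let each chosen decoy mark its card, and then remove the winner's card. Every step uses a fresh uniform value of $\phi$.

Let $q$ be the expected fraction of stacks whose top card is marked before a step. Initially $q=0$. A decoy step marks a new card with probability $1-q$ and increases $q$ by $(1-q)/\nu$. A winner step decreases $q$ by $q/\nu$.

Use the potential $\psi(q)=\nu(2\theta q-q^2/2)$. At a decoy step,

$$(1-q)-\Delta\psi=(1-q)(1-2\theta+q)+\frac{(1-q)^2}{2\nu}\le(1-\theta)^2+\frac1{2\nu}.$$

At a winner step,

$$-\Delta\psi=q(2\theta-q)+\frac{q^2}{2\nu}\le\theta^2+\frac1{2\nu}.$$

Also $\psi(0)=0$ and $\psi\le2\nu\theta^2\le R/(2\nu)$. Summing over the steps, the expected number of marked cards is at most

$$\theta^2R+(1-\theta)^2D+(R+D)/\nu. \tag{1}$$

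**Sampling.** Draw independent functions $\phi_1,\dots,\phi_L$. Set $U=[L]\times[\nu]\times\{0,\dots,R-1\}$ and

$$A(u_1,\dots,u_t)=\{(i,\operatorname{card}_{\phi_i}(u_1,\dots,u_t)):i\in[L]\}.$$

Parts 1 and 2 hold for every outcome.

There are at most $N^R(RN+1)^{4R}$ choices of $u$ and at most $4R$ decoys. For each choice, the number of marked cards lies in $[0,2R]$. By Hoeffding's inequality, its average over the $L$ functions exceeds its mean by more than $R/\nu$ with probability at most $\exp(-L/(2\nu^2))$. For some $L=O_\eta(\log N)$, a union bound gives an outcome in which none of these events occurs. Fix that outcome. Together with (1), this proves part 3 for $D\le4R$.

For $D>4R$, part 3 follows from $R+\nu\le(1-\theta)^2D+\eta R$. Repetitions are harmless because the bound increases with $D$. ∎

### A.6 Proof of Lemma 4

Fix $u$, and put $Z=Y\ln B-|\mathcal G|$. Consider the law under which $X^u$ and $\Sigma$ are independent, with their original marginals. If $g_i$ guesses concern entry $i$, then under this law

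$$\mathbb E[\exp(Z)\mid\Sigma]=\prod_i\Big(1+\frac{g_i(B-1)}B\Big)\exp(-g_i)\le1.$$

The standard inequality $\mathbb E_{\mathsf P}Z\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\ln\mathbb E_{\mathsf Q}\exp(Z)$ now gives $\mathbb EZ\le I(X^u;\Sigma)$ under the true law, with information measured in nats. Since the arrays are independent,

$$\sum_uI(X^u;\Sigma)\le I(X^1,\dots,X^N;\Sigma)\le M\ln2\le M.$$

Averaging over $u$ proves the lemma. ∎

### A.7 Proof of Theorem 3

Put $\eta=\varepsilon/8$ and $\theta=\frac{j-1}{j-1+d}$. Choose a power of two $Q$ with $z/(2d)\le Q\le z/d$, so that $Q\ge d$. Apply Lemma 3 with $N=RQ^j$. Assume $k\ge R/\eta$ and put $m=\lfloor k/R\rfloor$. Then $(1-\eta)k\le mR\le k$.

**The stream.** Fix distinct points $\beta_1,\dots,\beta_d\in\mathbb F_Q$. We use the topics $[d]\times\mathbb F_Q$ and leave any others unused. Topic $i$ has vocabulary $\{i\}\times[m]\times U$.

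A *type* is a polynomial $a$ over $\mathbb F_Q$ of degree less than $j$. Its topics are $(c,a(\beta_c))$ for $c\in[d]$. There are $Q^j$ types, and two distinct types share at most $j-1$ topics.

Choose $u\in[N]^R$ and a type $b$, uniformly and independently. Round $t$ has one element for each triple $(a,u',g)$, where $a$ is a type, $u'\in[N]$ and $g\in[m]$. For each topic $i$ of $a$, this element contains the words

$$\{i\}\times\{g\}\times A(u_1,\dots,u_{t-1},u').$$

Add tags as in Section 5.1. The query activates the topics of $b$.

**The optimum.** Take the $mR$ elements with $a=b$ and $u'=u_t$. By Lemma 3(1), their words are distinct. Hence $\mathrm{OPT}\ge(1-\eta)dLk$.

**Ordinary elements.** Call an element of round $t$ *special* if $a=b$ or $u'=u_t$. Call the other nonempty elements *ordinary*. A *cell* is a pair consisting of an active topic and an index $g$, so there are $dm$ cells.

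An ordinary element places one decoy in each of at most $j-1$ cells. Sum Lemma 3(3) over the cells. Any set of at most $k$ ordinary elements scores at most

$$L\big(\theta^2dk+(1-\theta)^2(j-1)k+2\eta dk\big)=(\theta+2\eta)\,dLk,$$

where we used $(1-\theta)(j-1)=\theta d$. Each special element adds at most $dL$.

**Special elements.** Suppose that the summary uses $M\le kQ^j$ bits. Each returned timestamp is a guess of the tag of its block.

First fix $u$ and the algorithm's coins, and group the tags by type. The final memory state does not depend on $b$, and the output is a function of this state and $b$. By Lemma 4, the expected number of returned elements of type $b$ is at most $\eta(M/Q^j+k)\le2\eta k$.

Next consider round $t$. Fix all randomness except $u_t$ and the tags of this round, and group these tags by $u'$. The state after round $t$ does not depend on $u_t$. The output is a function of this state and $u_t$, because the rest of the stream does not involve these tags. Lemma 4 therefore applies.

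There are at most $k$ guesses over all rounds. Summing over $t$, the expected number of returned elements with $u'=u_t$ is at most $\eta(RM/N+k)\le2\eta k$.

The expected score is thus at most $(\theta+6\eta)dLk$, which is less than $(\theta+\varepsilon)(1-\eta)dLk$. Some fixed stream and query must violate the claimed ratio. Hence $M>kQ^j\ge k(z/2d)^j$. ∎

### A.8 Proof of Lemma 5

Let $\mathcal C\subseteq\mathbb F_Q^h$ consist of the evaluations, at $h$ distinct points, of the polynomials of degree at most $h/2$. Then $|\mathcal C|\ge Q^{h/2}$, and distinct codewords differ in at least half of their coordinates. Index the coordinates by $\mathbb Z_h$.

**A constant bias.** Take positions $\{0,1\}\times\mathbb Z_h$ and slots $\mathbb Z_h\times\mathbb F_2$. The symbol of $a$ at either position with index $i$ is $a_i$. A seed is a triple $(c,t,\chi)$, where $c\in\{0,1\}$, $t\in\mathbb Z_h$, and $\chi:\mathbb F_Q\to\mathbb F_2$ is $\mathbb F_2$-linear. There are $2hQ$ seeds. For a codeword $a$, map

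$$(c,i)\mapsto\big(i,\chi(a_i)\big),\qquad(1-c,i)\mapsto\big(i+t,\,1+\chi(a_{i+t})\big).$$

This is a bijection. For a codeword $b$, call the slots $(i,\chi(b_i))$ *marked*. Exactly half of the slots are marked.

Suppose that $a\ne b$ and $a_i=b_i$, and fix a position with index $i$. With probability $\frac12$ it lies on side $c$, and then its image is marked. Otherwise its image is marked exactly when $\chi(a_{i+t}-b_{i+t})=1$, which has probability at least $\frac14$. The image is therefore marked with probability at least $\frac58$.

**Amplification.** Let $r=\lceil128\ln(1/\zeta)\rceil$. Take $r$-fold products of the positions, slots and seeds, using the same codeword in every factor. Define symbols and bijections coordinatewise. Let $H_{b,\rho}$ consist of the slots with at least $9r/16$ marked coordinates.

By Hoeffding's inequality, a uniform slot belongs to $H_{b,\rho}$ with probability at most $\exp(-r/128)\le\zeta$. If $a\ne b$ and $a[\xi]=b[\xi]$, the coordinates of $\pi_{a,\rho}(\xi)$ are marked independently, each with probability at least $5/8$. A second application of Hoeffding's inequality shows that $\pi_{a,\rho}(\xi)\notin H_{b,\rho}$ with probability at most $\zeta$. ∎

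### A.9 Proof of Theorem 4

Put $\eta=\varepsilon/8$ and $\theta=1/(s+1)$, and take $R$ from Lemma 3. Apply Lemma 5 with $\zeta=\eta/(2sR)$, leaving $h$ and $Q$ to be chosen at the end. Apply Lemma 3 with $N=|\mathcal C|$, identifying $[N]$ with $\mathcal C$. Set $k=Rm^s$.

**The topics.** A topic is a tuple $(c,\xi,\tau_1,\dots,\tau_R)$ with $c\in[s]$, $\xi\in P$ and $\tau_t\in\mathbb F_Q^r$. We call $c$ its *part* and $\xi$ its *position*. There are $z=smQ^{rR}$ topics. A topic $i$ in part $c$ has vocabulary

$$\{i\}\times\Gamma\times\Omega^{[s]\setminus\{c\}}\times U.$$

Choose independent uniform codewords $b_1,\dots,b_R$. The query activates the topics with $\tau_t=b_t[\xi]$ for every $t$. There is exactly one active topic for each pair $(c,\xi)$, so $d=sm$.

**The stream.** Round $t$ has an element for every codeword $a$ and every choice of topics $i_1,\dots,i_s$ with the following property: topic $i_c$ lies in part $c$, and its $t$-th symbol is $a[\xi_c]$, where $\xi_c$ is its position. In topic $i_c$, this element contains the words

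$$\Big\{\big(i_c,\ \rho,\ (\pi_{a,\rho}(\xi_{c'}))_{c'\ne c},\ v\big):\ \rho\in\Gamma,\ v\in A(b_1,\dots,b_{t-1},a)\Big\}.$$

Its length is $l=s|\Gamma|L$. Add tags as in Section 5.1. Call an element of round $t$ *special* if $a=b_t$, and *ordinary* if $a\ne b_t$.

A *cell* consists of an active topic, a seed, and a tuple of $s-1$ slots. There are $C=sm^s|\Gamma|$ cells. Put $W=kl=RLC$.

**The optimum.** For each $t$ and each $(\xi_1,\dots,\xi_s)\in P^s$, take the special element whose topics are the active topics at these positions. These are $k$ elements.

Consider those among them that contain a given topic. Two from different rounds have disjoint words by Lemma 3(1). Two from the same round use different cells of that topic, because $\pi_{b_t,\rho}$ is a bijection. Hence $\mathrm{OPT}=W$.

**Ordinary elements with one active topic.** Each places one decoy in each of $|\Gamma|$ cells. At most $k$ such elements place at most $k|\Gamma|=RC/s$ decoys in total. By Lemma 3(3), they cover at most

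$$L\big(\theta^2RC+(1-\theta)^2RC/s+2\eta RC\big)=(\theta+2\eta)W$$

words of active topics.

**Ordinary elements with several active topics.** Call a cell with seed $\rho$ *crowded* if one of its slots lies in $\bigcup_tH_{b_t,\rho}$. At most a fraction $(s-1)R\zeta$ of the cells are crowded. By Lemma 3(2), the entire stream covers at most $2(s-1)R\zeta W$ words in crowded cells.

Take an ordinary element of round $t$ with at least two active topics. For each of its active topics $i_c$, choose another active topic $i_{c'}$ of the element. Then $a\ne b_t$ and $a[\xi_{c'}]=b_t[\xi_{c'}]$. By Lemma 5, the cell that the element uses in topic $i_c$ is crowded for all but a fraction $\zeta$ of the seeds.

At most $k$ such elements therefore cover at most $\zeta W$ words in cells that are not crowded. Their total score is at most $2sR\zeta W=\eta W$.

Elements without active topics contribute nothing, and a special element adds at most $W/k$. An output containing $Y$ special elements thus scores at most

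$$(\theta+3\eta+Y/k)\,W. \tag{2}$$

**Special elements.** Suppose that the summary uses $M\le N$ bits. For round $t$, fix all randomness except $b_t$ and the tags of that round, and group these tags by codeword. The first $t$ rounds do not depend on $b_t$. The later rounds and the query do not involve these tags. The output is therefore a function of $b_t$ and the state after round $t$.

Applying Lemma 4 and summing over the rounds gives

$$\mathbb EY\le\eta(RM/N+k)\le2\eta k.$$

By (2), the expected ratio is at most $\theta+5\eta<\theta+\varepsilon$. So a summary with ratio $\theta+\varepsilon$ needs more than $N\ge Q^{h/2}$ bits.

**Parameters.** The numbers $r$, $R$ and $B$ depend only on $s$ and $\varepsilon$. We have $m=(2h)^r$ and $L=O(h\log Q)$. The stream length satisfies $N\le n\le BRNz^s$.

For part 1, we may assume that $J$ is a positive integer. Fix $h=2JrR+2$ and let $Q$ grow through the powers of two. Then $d$ and $k$ are constants and $z=\Theta(Q^{rR})$. For large $Q$, we have $N\ge Q^{JrR+1}\ge z^J$ and $l=smQ^rL\le z$.

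For part 2, let $h=Q$ grow through the powers of two. Then $z$, $k$ and $l$ are polynomial in $h$, while $N\ge h^{h/2}$. It follows that $n=N^{1+o(1)}$ and $z,k,l\le(\log n)^{O(1)}$. ∎
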